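# Exact Stability Boundaries for Housing Markets on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a housing market that grows by invitation, an agent may gain by keeping a friend out. A mechanism that removes this incentive cannot be stable against all coalitions. Previous studies obtain stability for groups whose members all know each other, and show on a three-agent example that one missing link can be too much. Which groups and which trading cycles can be protected from blocking has not been determined.

We determine them for strict preferences and undirected networks, with protection required at every reported profile. Suppose that truthful reporting must be optimal, on every network, whenever at most $t$ other agents withhold invitations. A trading cycle inside a connected group can be protected by an individually rational mechanism, in markets of every size, if and only if each trader is *close* within the group to the owner of the item she receives. Neighbors are always close. Non-neighbors are close for $t=0$ when two internally disjoint paths join them, for $1\le t<\infty$ when they have at least $t+2$ common neighbors, and never under dominant strategies. For each $t$, one polynomial-time mechanism protects all these cycles simultaneously.

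## 1 Introduction

In a housing market on a network, a few agents start an exchange and the others join only if invited [7]. Top Trading Cycles (TTC) [13] is stable and Pareto optimal, but it does not encourage invitations, since a newcomer may take the item that her inviter would have received. Some coalitions must therefore be left able to block.

Song, Yang and Zhao [14] propose to protect the complete components of the network, a property they call stable-cc. They regard it as the boundary because its extension to components with one missing link conflicts with incentive compatibility (IC). For groups that are not complete, their Connected Trading Cycles mechanism uses another test: each trader should have an *exclusive path* to the agent she points to.

We ask which structure a group really needs in order to be protected. The known counterexample is a path on three agents, in which one agent can cut off another. It says nothing about a ring, or about a hundred agents with one missing link, where nobody can do so alone. Nor does it exclude protecting particular cycles, such as those with exclusive paths.

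The answer depends on how much an agent may assume about the others' invitations. We call a mechanism $t$-IC if truthful reporting is optimal whenever at most $t$ other agents withhold invitations. This ranges from ex post incentives at $t=0$ to the usual IC at $t=\infty$. One might expect vertex connectivity to decide the matter. It does for $t=0$. From $t=1$ on, however, no group of diameter three or more can be fully protected, however well connected it is. The reason is that two agents who omit each other erase their link without a trace, and this can be repeated.

Throughout, preferences are strict, networks are undirected, and protection is required at all reported profiles. We make three contributions.

- For each $t$, we characterize the trading cycles in connected groups, and the connected groups themselves, that an individually rational (IR) and $t$-IC mechanism can protect in markets of every size (Table 1). Protecting even one type of cycle outside the boundary is impossible.
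- We give two polynomial-time mechanisms, Mutual Friend Cycles (MFC) and Block Trading Cycles (BTC), that reach the boundaries for finite $t$. For $t=\infty$, our converse shows that the known Swap With Neighbors (SWN) mechanism protects every type of cycle that can be protected.
- For one initial agent and $t\in\{0,\infty\}$, we characterize the connected networks on which an IR, $t$-IC and stable-cc mechanism can be Pareto optimal. For other $t$, we do so when optimality must persist as links are added.

**Table 1: The boundaries. Paths and common neighbors are counted inside the group.**

| Incentives | Non-neighbors may be consecutive on a protected cycle | Fully protectable groups | Mechanism |
|---|---|---|---|
| $t=0$ | if two internally disjoint paths join them | no cut vertex | BTC |
| $1\le t<\infty$ | if they have at least $t+2$ common neighbors | all non-neighbors have at least $t+2$ common neighbors | MFC |
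| $t=\infty$ | never | complete | SWN [14, 16, 18] |

## 2 Related Work

Li et al. [8] introduced invitation incentives in auctions. For housing markets, Kawasaki et al. [7] and Zheng et al. [18] show that these incentives conflict with Pareto optimality, and they restrict where agents may point in TTC. Zhang and Tang [17] study coalitions on a branch of a tree. The closest works are Yang et al. [16] and Song et al. [14], which study stable-cc and give the three-agent impossibility mentioned above. It was already observed in [14, 18] that cycles of neighbors can safely trade. What is new at $t=\infty$ is the converse for every other cycle and every incomplete group. Ekici and Yenmez [3] characterize when exchange rights can be combined with priorities for vacancies, on a known graph without invitations.

Our notion of $t$-IC adapts the fault tolerance of Eliaz [4]. Two-connectivity appears in the work of Renou and Tomala [10] on communication networks. Common friends support favor exchange in Jackson et al. [6] and truthful ranking in Bloch and Olckers [2]. In these models agents do not control who enters a market.

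We use several familiar ideas. Odd rings of preferences go back to the roommates example of Gale and Shapley [5], and truncation arguments to Ma [9] and Sönmez [15]. Our mechanisms rest on the uniqueness of the core [12], the strategy-proofness of TTC [11], and the fact that TTC respects improvements [1].

## 3 The Model

We use the model of [14]. A set $N$ of $n$ agents forms an undirected network $G$. Agent $i$ owns an item $h_i$, has a strict preference $\succ_i$ over all items, and has neighbor set $r_i$. She *accepts* an item if she strictly prefers it to $h_i$. She reports $\theta_i'=(\succ_i',r_i')$ with $r_i'\subseteq r_i$, and we say that she *invites* the agents in $r_i'$. She *withholds* if $r_i'\ne r_i$.

A nonempty set $N_0\subseteq N$ starts the market. An agent is *qualified* if she is reachable from $N_0$ along invitations, and $Q(\theta')$ is the set of qualified agents. An agent's own report does not affect whether she is qualified.

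**Definition 3.1.** A *mechanism* $\pi$ maps each reported profile to an allocation, which is a bijection from agents to items. Unqualified agents keep their items, and their reports do not affect the allocation. The mechanism does not know $G$.

**Definition 3.2 (IR).** A mechanism is IR if $\pi_i(\theta')\succeq_i' h_i$ for all $i$ and $\theta'$.

**Definition 3.3 ($t$-IC).** Let $t\in\{0,1,2,\dots\}\cup\{\infty\}$. A mechanism is $t$-IC if
$$\pi_i((\succ_i,r_i),\theta'_{-i})\succeq_i\pi_i(\theta'_i,\theta'_{-i})$$
for every network, every agent $i$ with any preference $\succ_i$, every report $\theta_i'$, and every $\theta'_{-i}$ in which at most $t$ agents withhold.

The other agents' reported preferences are unrestricted. The condition becomes stronger as $t$ grows, and $\infty$-IC is the usual IC.

Next, we describe what is to be protected.

**Definition 3.4 (Trade).** A *trade* $(T,C)$ consists of a connected graph $T$ and a cyclic sequence $C$ of at least two distinct vertices of $T$. Consecutive vertices of $C$ need not be adjacent. Let $\sigma(w)$ be the successor of $w$ on $C$. Vertices outside $C$ are *idle*, and for them $\sigma(w)=w$.

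An *occurrence* of $T$ at $\theta'$ is a set of qualified agents, identified with the vertices of $T$, in which one member invites another exactly when they are adjacent in $T$.

**Definition 3.5 (Protection).** An occurrence *blocks* an allocation $\mu$ by $(T,C)$ if $h_{\sigma(i)}\succeq_i'\mu_i$ for all its members, strictly for at least one. A mechanism *protects* $(T,C)$ if, for every $\theta'$, no occurrence blocks $\pi(\theta')$ by $(T,C)$. It is *stable for $T$* if no occurrence ever blocks by any redistribution of its members' items.

Thus stable-cc means stable for all complete graphs. We say that a cycle *trades* in an allocation if each member receives her successor's item. Since preferences are strict, protection says that $C$ trades whenever every member of an occurrence weakly prefers the trade to the outcome.

A family of trades is *$t$-protectable* if, for all $N$ and $N_0$, some IR and $t$-IC mechanism protects every trade in it. A mechanism is *Pareto optimal (PO) on $G$* if its outcome is Pareto optimal among the qualified agents at every truthful profile with network $G$.

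**Definition 3.6 (Closeness).** Two distinct vertices of a graph are *$t$-close* if they are adjacent, or if

- $t=0$ and two internally vertex-disjoint paths join them, or
- $1\le t<\infty$ and they have at least $t+2$ common neighbors.

## 4 The Boundaries

We first prove the impossibility results. We then combine them with the mechanisms of Section 5 to obtain the boundaries.

### 4.1 Impossibility Results

We need three lemmas. The first separates two vertices that are not close.

**Lemma 4.1.** *Suppose $u,v$ are not $t$-close in a connected graph. Its vertices can be partitioned into $U\ni u$, $X$ and $W\ni v$ so that $|X|\le t+1$ and no $U$–$W$ edge is incident with $u$ or $v$. For $t=0$, the partition can be chosen with no $U$–$W$ edge at all.*

*Proof.* For $t=0$, Menger's theorem gives a vertex $x$ separating $u$ from $v$. Let $X=\{x\}$, and let $U$ be the component of $u$ after deleting $x$. For $t\ge1$, let $X$ be the set of common neighbors, and let $U$ consist of $u$ and its other neighbors. In both cases $W$ is the rest. ∎

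The second lemma turns a cycle forced by stability into one whose members accept nothing else.

**Lemma 4.2 (Truncation).** *Let $\pi$ be IR and $0$-IC and protect $(T,C)$. Fix a network with truthful invitations, a preference profile $R^\circ$, and a cycle $Z$ whose members rank their successors' items first. Suppose that $Z$ trades in every IR allocation that no occurrence blocks by $(T,C)$. Then $Z$ trades under $\pi$ when its members instead accept only their first choices.*

*Proof.* For $P\subseteq Z$, let $R^P$ be obtained from $R^\circ$ by making the members of $P$ accept only their first choices. We show by induction on $|P|$ that $Z$ trades in the outcome $\mu$ at $R^P$.

By induction, each $i\in P$ can obtain her first choice by reporting $R_i^\circ$. By $0$-IC she receives it in $\mu$. An occurrence that blocks $\mu$ under $R^\circ$ must therefore give each of its members in $P$ her first choice, so it also blocks under $R^P$. Hence $\mu$ is unblocked under $R^\circ$. It is also IR under $R^\circ$, so $Z$ trades. ∎

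The third lemma shows that agents who gain when a cycle fails can jointly veto it. Call a partition $(A,X,B)$ of $N$ a *$t$-cut* of $G$ if $N_0\cap B=\emptyset$, $|X|\le t+1$, and, when $t=0$, there is no $A$–$B$ edge. An invitation profile is *partial* if it omits only invitations between $A$ and $B$, in either direction, and invitations from $X$ to $B$. The truthful profile is partial.

**Lemma 4.3 (Veto).** *Let $\pi$ be IR and $t$-IC, and let $(A,X,B)$ be a $t$-cut of $G$. Let $M$ be a set containing $X$ and the ends of all $A$–$B$ edges. Let $Z$ be a cycle of at least two agents that meets $B$ and avoids $M$. Let $R$ be a preference profile in which the members of $Z$ accept only their successors' items.*

*Suppose that for each $x\in M$ there is a profile $R^x$, obtained from $R$ by letting one agent $p_x\in Z$ accept a second choice, such that the following hold for the outcome at $R^x$ under every partial invitation profile:*

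*(a) if $Z$ trades, then $x$ is qualified and keeps her item;*

*(b) if $x$ is qualified and $p_x$ does not receive her first choice, then $x$ receives an item she accepts.*

*Then $Z$ does not trade at $R$ under truthful invitations.*

*Proof.* By IR, at both $R$ and $R^x$ the cycle $Z$ trades exactly when $p_x$ receives her first choice.

We first describe one step. Suppose $Z$ trades at $(R,r')$, where $r'$ is partial. Suppose also that, relative to some network, at most $t$ agents withhold in $r'$, and neither $x$ nor $p_x$ does. Let $x$ omit some invitations, producing a partial profile $r''$.

Agent $p_x$ can secure her first choice at $r'$, so $t$-IC implies that $Z$ trades at $(R^x,r')$. By (a), $x$ is qualified and keeps her item there. She is still qualified at $r''$, and by $t$-IC she cannot receive an item she accepts at $(R^x,r'')$. By (b), $Z$ trades at $(R^x,r'')$. If, relative to some network, $r''$ has at most $t$ withholders and $p_x$ is not among them, then $t$-IC for $p_x$ shows that $Z$ also trades at $(R,r'')$.

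Now suppose $Z$ trades at $R$ under truthful invitations. If there is an $A$–$B$ edge $ww'$, then $t\ge1$. Let $w$ omit $w'$, which creates one withholder. Then let $w'$ omit $w$. The resulting profile is truthful for the network without $ww'$. Applying the step twice shows that $Z$ trades at $R$ on this smaller network. Repeat until no $A$–$B$ edge remains.

Next, let the members of $X$ in turn omit all their invitations to $B$. Before each turn at most $|X|-1\le t$ agents withhold, so the step applies every time. We reach a reported profile at which $Z$ trades although nobody in $B$ is qualified. This is a contradiction. ∎

We can now prove the main impossibility. The difficulty is that a cycle meeting both $A$ and $B$ crosses the cut twice. Two disjoint copies of the trade could require $2t+2$ agents in $X$. We therefore let two copies share their separating agents, and use a ring of five copies to force a cycle that leaves those agents out.

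**Theorem 4.4.** *Let $(T,C)$ be a trade on $m$ vertices in which some $u\in C$ is not $t$-close to $v=\sigma(u)$. If $|N\setminus N_0|\ge6m^2$, then no IR and $t$-IC mechanism protects $(T,C)$.*

*Proof.* Suppose $\pi$ is such a mechanism. Take the partition $(U,X,W)$ of $T$ from Lemma 4.1.

**The network.** Write $L(i,j)$ for a copy of the trade in which agent $i$ plays $u$, agent $j$ plays $v$, and new agents play the other roles. In this copy $i$ receives $h_j$. Let $\rho(i,j)$ denote the item that $j$ receives.

Take agents $z_1,\dots,z_5$, with indices modulo 5, and the copies $L_k=L(z_k,z_{k+1})$. For each role in $X$, identify the agent playing it in $L_1$ with the agent playing it in $L_3$. We also write $X$ for these shared agents. Let $Z=(z_1,\dots,z_5)$, and let $M$ be the set of agents of $L_1\cup L_3$ outside $Z$.

Let $B_0$ consist of the agents with a role in $W$ in $L_1$ and those with a role in $U$ in $L_3$. It contains $z_2$ and $z_3$, but not $z_1$ or $z_4$. For $x\in M$, put $p_x=z_3$ if $x\in B_0$, and $p_x=z_1$ otherwise. Add new agents $y_x,g_x$ and the three copies
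$$L(x,y_x),\qquad L(y_x,g_x),\qquad L(g_x,p_x).$$
We call these the *chain* of $x$.

Let $G$ be the union of all these copies of $T$. Two copies share at most one agent, except for $L_1$ and $L_3$, which agree on $X$. So every copy is an induced subgraph of $G$. There are at most $5+6(m-2)$ copies and hence fewer than $6m^2$ agents. Choose $z_1\in N_0$ and all the others outside $N_0$. Unused agents are isolated and accept nothing.

Let $B$ consist of $B_0$, the agents of $L_2$, and the agents in the chains of all $x\in M\cap B_0$. Put $A=N\setminus(B\cup X)$. The only $A$–$B$ edges are the $U$–$W$ edges of $L_1$ and $L_3$, and their ends lie in $M$. Thus $(A,X,B)$ is a $t$-cut. Each chain lies within $B$ or within $A\cup X$, so partial invitation profiles leave it intact. In particular, if one agent of a chain is qualified, its three copies are occurrences.

**The preferences.** The profile $R^\circ$ is as follows.

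| Agent | Accepted items, best first |
|---|---|
| $z_k$ | $h_{z_{k+1}}$, $\rho(z_{k-1},z_k)$ |
| $x\in M$ | the item she receives in $L_1$, the item she receives in $L_3$, $h_{y_x}$ |
| $y_x$ | $h_{g_x}$, $\rho(x,y_x)$ |
| $g_x$ | $h_{p_x}$, $\rho(y_x,g_x)$ |
| any other agent of a copy | the item she receives in her only copy |

An entry for a copy is omitted if the agent is absent from it or idle in it. A repeated item is listed once. Let $R$ be obtained by making the members of $Z$ accept only their first choices. Let $R^x$ be obtained from $R$ by giving $p_x$ the second choice $\rho(g_x,p_x)$.

**Four facts.** Consider any of these preference profiles and any partial invitation profile. Take an IR allocation in which unqualified agents keep their items and which no occurrence blocks by $(T,C)$. Call a copy *plain* if it is neither $L_1$ nor $L_3$.

*(F1) In a plain copy $L(i,j)$, agent $j$ receives $\rho(i,j)$ if and only if $h_i$ goes to the predecessor of $i$ in that copy.*

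Each agent strictly between $j$ and $i$ on the cycle accepts only her successor's item, and only her predecessor can accept hers. The claim follows by tracing the allocation forwards and backwards.

*(F2) If a plain copy $L(i,j)$ is an occurrence, $i$ receives nothing better than $h_j$, and $j$ receives nothing better than $\rho(i,j)$, then the copy trades.*

Every other member gets her top item in the copy, so all members weakly prefer it.

*(F3) If $x\in M$ is qualified and $p_x$ does not receive $\rho(g_x,p_x)$, then $y_x$ receives $h_{g_x}$. If, in addition, $x$ has an idle role in $L_1$ or $L_3$, she keeps her item.*

Only $y_x$ and the predecessor of $g_x$ in $L(g_x,p_x)$ can accept $h_{g_x}$. By (F1), the latter does not receive it. If $y_x$ did not receive it either, $g_x$ would keep it, contradicting (F2) for $L(y_x,g_x)$. If $x$ has an idle role, only her predecessor in $L(x,y_x)$ accepts $h_x$. By (F1), that agent does not receive it.

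*(F4) If $z_2$ and $z_5$ receive their first choices and no $p_x$ receives $\rho(g_x,p_x)$, then all agents of $M$ are qualified and keep their items.*

The items of $z_3$ and $z_1$ go to $z_2$ and $z_5$. So $z_1$ and $z_3$ are qualified, and hence so are all chains. Suppose an agent of $M$ does not keep her item. Follow her cycle in the allocation, passing from each agent to the owner of the item she receives. Each step within $M$ advances one role along $C$ towards $u$, and no agent of $M$ plays $u$ in $L_1$ or $L_3$. So the cycle leaves $M$.

It cannot step from $M$ to $z_1$ or $z_3$, whose items are taken. Therefore some $x\in M$ receives $h_{y_x}$. By (F3), $y_x$ receives $h_{g_x}$. By (F1), $g_x$ cannot receive $\rho(y_x,g_x)$, because $h_{y_x}$ goes to $x$. So $g_x$ receives $h_{p_x}$, which is taken. This proves (F4).

**Stability forces $Z$.** Consider such an allocation at $R^\circ$ with truthful invitations. All copies are occurrences, and no $p_x$ accepts $\rho(g_x,p_x)$. Call $z_k$ *happy* if she receives her first choice. We have two implications.

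1. For $k\ne3$, if $z_{k+1}$ is unhappy, then $L_k$ trades. For $k=2,4,5$ this is (F2). For $k=1$, every non-idle member other than $z_2$ gets her first choice in $L_1$, and $z_2$ gets her second. The idle members hold their own items by (F3). So all members weakly prefer $L_1$.
2. For every $k$, if $L_k$ trades, then $z_k$ is happy and $z_{k-1}$ is unhappy. Indeed, $h_{z_k}$ goes to a member of $L_k$, and $z_{k-1}$ is not a member.

Suppose $z_5$ is unhappy. Then $L_4$ trades, so $z_4$ is happy and $z_3$ is not. Then $L_2$ trades, so $z_1$ is unhappy. Then $L_5$ trades, so $z_4$ is unhappy, a contradiction. Hence $z_5$ is happy. It follows that $L_1$ does not trade, so $z_2$ is happy.

By (F4), all agents of $M$ keep their items. If $z_4$ were unhappy, all members of $L_3$ would weakly prefer $L_3$. It would then trade and make $z_2$ unhappy. So $z_4$ is happy. Consequently $L_5$ does not trade and $z_1$ is happy. Finally $L_2$ does not trade and $z_3$ is happy.

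Thus $Z$ trades. By Lemma 4.2, it also trades under $\pi$ at $R$ with truthful invitations.

**Incentives forbid $Z$.** We check the conditions of Lemma 4.3. Condition (a) follows from (F4). For (b), suppose that $x$ is qualified and $p_x$ misses her first choice at $R^x$. By (F2), $L(g_x,p_x)$ trades, so $y_x$ does not receive $h_{g_x}$. If $x$ kept her item, (F2) would force $L(x,y_x)$ to trade, which is absurd. So $x$ receives an item she accepts.

By Lemma 4.3, $Z$ does not trade at $R$ with truthful invitations. This contradiction completes the proof. ∎

The veto lemma also limits optimality.

**Theorem 4.5.** *Let $N_0=\{s\}$, and let $G$ be a connected network on $N$ in which some pair is not $t$-close. Let $\pi$ be IR and $t$-IC and protect the swap between two neighbors. Then $\pi$ fails to be PO on $G$ or on a network obtained from $G$ by adding edges. For $t\in\{0,\infty\}$, it fails on $G$ itself.*

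*Proof.* We choose a $t$-cut $(A,X,B)$ and agents $j\in A$ and $k\in B$.

- For $t=0$, take a cut vertex $x$. Let $X=\{x\}$, let $B$ be a component of $G-x$ not containing $s$, and let $A$ be the rest. Choose neighbors $j\in A$ and $k\in B$ of $x$.
- For $t=\infty$, choose non-neighbors $j,k$, with $j=s$ if $s$ has a non-neighbor. Let $A=\{j\}$, $X=r_j$, and let $B$ be the rest. In either case $s\notin B$.
- For other $t$, apply Lemma 4.1 to a pair that is not $t$-close. Name the two sides $A,B$ so that $s\notin B$, and name the pair $j\in A$, $k\in B$. Add all missing edges from $j$ to the rest of $A$ and from $k$ to the rest of $B$.

Let $M$ consist of $X$ and the ends of the $A$–$B$ edges. Then $j,k\notin M$. For $x\in M$, put $p_x=k$ if $x\in B$, and $p_x=j$ otherwise. In each case $x$ and $p_x$ invite each other under every partial profile.

In the profile $R$, let $j$ and $k$ accept only each other's items. Let each $x\in M$ accept only $h_{p_x}$, and let the others accept nothing. In $R^x$, give $p_x$ the second choice $h_x$.

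Apply Lemma 4.3 with $Z=(j,k)$. If $Z$ trades, then $x$ is qualified through $p_x$ and her only acceptable item is taken, which gives (a). Protection of the swap between $x$ and $p_x$ gives (b). So $j$ and $k$ do not swap at $R$ under truthful invitations. By IR they keep their items, and the outcome is not PO. ∎

### 4.2 Closeness is the Boundary

**Theorem 4.6.** *For every $t\in\{0,1,\dots,\infty\}$, a family of trades is $t$-protectable if and only if, in each of its trades $(T,C)$, every $w\in C$ is $t$-close to $\sigma(w)$ in $T$.*

*Proof.* Necessity is Theorem 4.4. Sufficiency is Theorem 5.2 below. ∎

**Corollary 4.7.** *Let $T$ be a connected graph. An IR and $t$-IC mechanism that is stable for $T$ exists for all $N$ and $N_0$ if and only if all pairs in $T$ are $t$-close.*

*Proof.* A mechanism that is stable for $T$ protects the swap of any two vertices of $T$, with the others idle. Theorem 4.4 gives necessity, and Theorem 5.2 gives sufficiency. ∎

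**Corollary 4.8.** *Let $|N_0|=1$ and let $G$ be a connected network on $N$. Some IR, $t$-IC and stable-cc mechanism is PO on $G$ and on all networks obtained by adding edges if and only if all pairs in $G$ are $t$-close. For $t\in\{0,\infty\}$, the same condition characterizes PO on $G$ alone.*

*Proof.* Combine Theorems 4.5 and 5.2, noting that adding edges preserves closeness. ∎

### 4.3 Implications

**Complete components.** Under IC, Corollary 4.7 confirms the boundary proposed in [14, 16] against every incomplete connected graph. The number of withholders needed to defeat a group varies widely, however. For $m\ge3$, the complete graph on $m$ vertices with one edge removed can be fully protected exactly when $t\le m-4$.

**Exclusive paths.** A cycle has exclusive paths if its members can be given paths to their successors so that no two use an edge in the same direction. On the path $u-x-v$, the cycle $(u,v,x)$ has exclusive paths. It is the cycle that motivates this test in [14, Figure 6]. By Theorem 4.6, it cannot be protected on general networks, even for $t=0$. A mechanism may permit this cycle, but cannot always prevent it from blocking.

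Conversely, take a ring with vertices $1,\dots,6$ in order and the cycle $(1,4,2,5,3,6)$. Three paths must leave $\{1,2,3\}$ through two edges, so there are no exclusive paths. This trade is nevertheless $0$-protectable.

**Randomization.** Theorems 4.4 and 4.5 also hold for randomized mechanisms, when IR, protection and PO are required in every realization. It suffices that no deviation covered by $t$-IC gives a lottery that strictly stochastically dominates the truthful one. The proofs use incentives in only two ways. An agent who can secure her first choice with certainty must receive it with certainty. An agent who certainly keeps her item cannot, by withholding, obtain a positive chance of a better one. Both remain true, so the proofs apply with "$Z$ trades" read as "$Z$ trades with probability one".

## 5 The Mechanisms

Both mechanisms run TTC with restricted selection sets. Formal proofs and running times are in Appendix B.

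**Definition 5.1 (Restricted TTC).** Each agent $i$ in a set $S$ has a selection set $D_i\subseteq S$ containing herself. Each remaining agent points to the owner of her favorite item among the remaining agents in $D_i$. The resulting cycles trade and leave. This is repeated until nobody remains.

### 5.1 Mutual Friend Cycles

Let $t\ge1$. If $t$ agents withhold and one more considers doing so, then among any $t+2$ common friends one still invites everybody. So two agents with that many common friends cannot be separated.

> **Mutual Friend Cycles (MFC$_t$)**
>
> 1. Compute $Q=Q(\theta')$.
> 2. For each $i\in Q$, let $D_i=\{i\}\cup r_i'\cup\{j\in Q:|r_i'\cap r_j'|\ge t+2\}$.
> 3. Run restricted TTC on $Q$.

Common friends are counted from the reports of $i$ and $j$ alone. If the friends had to confirm the links, one of them could cancel a competing trade by lowering the count. For $t=\infty$, the last set in step 2 is empty and the mechanism is SWN.

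### 5.2 Block Trading Cycles

When only one agent withholds, every link between qualified agents is still reported by one of its ends. The mechanism can therefore recover the network on the qualified agents.

> **Block Trading Cycles (BTC)**
>
> 1. Compute $Q=Q(\theta')$. Join two agents of $Q$ if at least one invites the other.
> 2. Let $D_i$ consist of $i$ and the agents who are $0$-close to $i$ in this graph, that is, those who share a block (biconnected component) with her.
> 3. Run restricted TTC on $Q$.

**Theorem 5.2.** *Use BTC if $t=0$ and MFC$_t$ if $t\ge1$. This mechanism runs in polynomial time and has the following properties.*

1. *It is IR and $t$-IC.*
2. *It protects every trade in which consecutive members of the cycle are $t$-close.*
3. *It is stable for every connected graph in which all pairs are $t$-close. In particular, it is stable-cc.*
4. *Under truthful reports, it equals TTC on every connected network in which all pairs are $t$-close.*

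For example, in a uniformly random network on $n$ agents, the number of common neighbors of a pair is binomial with parameters $n-2$ and $1/4$. By Hoeffding's inequality and a union bound, all pairs are $\lfloor n/5\rfloor$-close with probability tending to one. So MFC can tolerate withholding by a fifth of the agents and still be stable and PO on almost every network. By contrast, with one initial agent, the complete graph is the only connected network on which an IR, IC and stable-cc mechanism can be PO.

## 6 Conclusion

We have determined which trading cycles and which groups can be protected when agents control invitations. The boundary is two-connectivity under ex post incentives, a count of common friends when a bounded number of others may withhold, and adjacency under dominant strategies.

Three questions remain. For $t\ge1$, our impossibility proof uses protection at profiles where some agents withhold, and we do not know the boundary if protection is required only at truthful profiles. For $1\le t<\infty$, we do not know whether the added edges in Theorem 4.5 are necessary. Finally, our trades do not refer to the position of the initial agents, and it would be useful to classify guarantees that do.

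## References

[1] P. Biró, F. Klijn, X. Klimentova and A. Viana. Shapley–Scarf housing markets: Respecting improvement, integer programming, and kidney exchange. *Mathematics of Operations Research* 49, 2024.

[2] F. Bloch and M. Olckers. Friend-based ranking. arXiv:1807.05093, 2018.

[3] Ö. Ekici and M. B. Yenmez. Exchange rights and vacancy priorities. arXiv:2611.27684, 2026.

[4] K. Eliaz. Fault tolerant implementation. *Review of Economic Studies* 69, 589–610, 2002.

[5] D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 9–15, 1962.

[6] M. O. Jackson, T. Rodriguez-Barraquer and X. Tan. Social capital and social quilts: Network patterns of favor exchange. *American Economic Review* 102, 1857–1897, 2012.

[7] T. Kawasaki, R. Wada, T. Todo and M. Yokoo. Mechanism design for housing markets over social networks. *AAMAS*, 692–700, 2021.

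[8] B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. *AAAI*, 586–592, 2017.

[9] J. Ma. Strategy-proofness and the strict core in a market with indivisibilities. *International Journal of Game Theory* 23, 75–83, 1994.

[10] L. Renou and T. Tomala. Mechanism design and communication networks. *Theoretical Economics* 7, 489–533, 2012.

[11] A. E. Roth. Incentive compatibility in a market with indivisible goods. *Economics Letters* 9, 127–132, 1982.

[12] A. E. Roth and A. Postlewaite. Weak versus strong domination in a market with indivisible goods. *Journal of Mathematical Economics* 4, 131–137, 1977.

[13] L. Shapley and H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics* 1, 23–37, 1974.

[14] X. Song, T. Yang and D. Zhao. Housing market on networks. *AAMAS*, 2025. arXiv:2303.09759.

[15] T. Sönmez. Strategy-proofness and essentially single-valued cores. *Econometrica* 67, 677–689, 1999.

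[16] T. Yang, Y. Zhai, D. Zhao, X. Song and M. Li. Truthful and stable one-sided matching on networks. arXiv:2201.05787, 2022.

[17] Y. Zhang and P. Tang. A strategy-proof mechanism for networked housing markets. arXiv:2303.10832, 2023.

[18] Y. Zheng, T. Yang, W. Zhang and D. Zhao. Barter exchange via friends' friends. arXiv:2010.04933, 2020.

## A An Example for Theorem 4.4

Take $t=0$ and the cycle $(u,v,x)$ on the path $u-x-v$. Suppose that the mechanism is also stable-cc, so that the chains are unnecessary. The network then has nine agents, and $z_1$ is the initial agent. Agent $x$ is adjacent to $z_1,z_2,z_3,z_4$. For $k=2,4,5$, agent $w_k$ is adjacent to $z_k$ and $z_{k+1}$. The table names accepted items by their owners.

| Agent | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $x$ | $w_k$ |
|---|---|---|---|---|---|---|---|
| First choice | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_1$ | $z_1$ | $z_k$ |
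| Second choice | $w_5$ | $x$ | $w_2$ | $x$ | $w_4$ | $z_3$ | none |

As in the proof, the five protected three-agent cycles force $(z_1,\dots,z_5)$ to trade. This remains true when the $z_k$ drop their second choices, and when $z_1$ then adopts $h_x$ as her second choice. Agent $x$ keeps her item throughout.

Now let $x$ omit $z_2$ and $z_3$. Both become unqualified, so stable-cc forces $x$ and $z_1$ to swap. Agent $x$ has gained although everyone else is truthful.

## B Formal Proofs for Mechanisms

### B.1 Restricted TTC

Call a cycle, possibly of length one, *feasible* if each member's successor lies in her selection set. With strict preferences, the TTC outcome is the unique allocation for which no coalition can redistribute its own items so that all members are weakly better off and one is strictly better off [12, 13]. Apply this theorem after moving each agent's items outside her selection set below her own. We obtain:

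*(U) The outcome of restricted TTC is the unique allocation that consists of feasible cycles and is blocked by no feasible cycle.*

Call $S'\subseteq S$ *closed* if $D_i\subseteq S'$ for all $i\in S'$. A feasible cycle meeting a closed set lies inside it. By (U), the outcome on a closed set is the same as when restricted TTC is run on that set alone.

The next lemma combines strategy-proofness [11] with respect for improvements [1]. We prove the form that we need.

**Lemma B.1.** *Let $\mu$ and $\mu'$ be the outcomes of two restricted markets on the same agents, with selection sets $D$ and $D'$. Suppose that only the preference of agent $i$ may differ, that $D_i'\subseteq D_i$, and that $D_j\setminus\{i\}\subseteq D_j'\subseteq D_j$ for all $j\ne i$. Then $\mu_i\succeq_i\mu_i'$, where $\succ_i$ is her preference in the first market.*

*Proof.* Suppose $\mu_i'=h_k\succ_i\mu_i$. Then $k\ne i$, and $i$ ranks $h_k$ above $h_i$ in both markets. Reduce the first market by deleting from $D_i$ all agents other than $i$ whose items are worse for her than $h_k$. Let $\lambda$ be the outcome.

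If $\lambda_i\ne h_i$, then $\lambda_i\succeq_i h_k$. Any feasible cycle of the first market that blocks $\lambda$ would then be feasible in the reduced market. So (U) gives $\lambda=\mu$, a contradiction. Hence $\lambda_i=h_i$.

Form a third market from the second by replacing $D_i'$ with $\{i,k\}$. Both $\mu'$ and $\lambda$ consist of cycles feasible in it. Each of its feasible cycles is feasible in the second market and in the reduced first market, with the same comparisons. So neither allocation is blocked in the third market. As $\mu'_i\ne\lambda_i$, this contradicts (U). ∎

Both of our mechanisms use only the reports of qualified agents. They are IR because $i\in D_i$.

### B.2 MFC$_t$ is $t$-IC

Extend the selection sets to all of $N$ by using step 2 with $N$ in place of $Q$. We claim that $Q$ is closed whenever at most $t+1$ agents withhold.

Let $j\in Q$ and $k\in D_j\setminus\{j\}$. If $k\in r_j'$, then $k\in Q$. Otherwise $|r_j'\cap r_k'|\ge t+2$, so some $w\in r_j'\cap r_k'$ does not withhold. This agent is qualified because $j$ invites her. Since the network is undirected, $k\in r_w=r_w'$. Hence $k\in Q$.

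Now fix agent $i$ and reports of the others with at most $t$ withholders. Whether or not $i$ is truthful, at most $t+1$ agents withhold. If $i$ is unqualified, her report is irrelevant. Otherwise, by the claim, she receives in both cases the item assigned to her by the extended market on $N$. A deviation can change her preference, shrink $D_i$, and remove $i$ from other selection sets. It changes nothing else in the extended market. By Lemma B.1, she does not gain. ∎

### B.3 BTC is $0$-IC

Suppose that all agents other than $i$ invite truthfully. We may assume that $i$ is qualified. Let $Q$ and $Q'$ be the qualified sets when she is truthful and when she deviates, and put $Y=Q\setminus Q'$. Every edge has an end other than $i$, so BTC constructs the induced graphs $G[Q]$ and $G[Q']$ respectively.

No edge joins $Y$ to $Q'\setminus\{i\}$, because agents in the latter set invite all their neighbors. Hence a simple path between agents of $Q'$ cannot enter $Y$, and $0$-closeness within $Q'$ is the same in both graphs. Moreover, all paths from $Q'\setminus\{i\}$ to $Y$ pass through $i$, so no such pair is $0$-close.

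Take the truthful market on $Q$, delete $Y$ from $D_i$, and substitute the preference reported by $i$. In this market $Q'$ is closed, and its restriction to $Q'$ is the market that BTC runs after the deviation. By Lemma B.1, $i$ does not gain. ∎

### B.4 Stability and Optimality

Consider two members $i,j$ of an occurrence of $T$ who are $t$-close in $T$. If they are adjacent, they invite each other. Under MFC, their common neighbors in $T$ belong to $r_i'\cap r_j'$. Under BTC, paths of $T$ are paths of the constructed graph. So in every case $j\in D_i$ and $i\in D_j$. This remains true if the members have additional links.

Suppose an occurrence blocks in violation of part 2 or part 3 of Theorem 5.2. The cycle of its redistribution that contains a strictly improving member is then feasible and blocks the outcome. This contradicts (U).

For part 4, all agents are qualified and $D_i=N$ for every $i$. The mechanism is therefore TTC, whose outcome is stable and PO. ∎

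### B.5 Complexity Analysis

The qualified set and the blocks can be found in $O(n^2)$ time, and all intersections $r_i'\cap r_j'$ in $O(n^3)$ time. Restricted TTC has at most $n$ rounds, each finding cycles in $O(n)$ time, and each pointer moves down one preference list once. So BTC runs in $O(n^2)$ time and MFC in $O(n^3)$ time. This completes the proof of Theorem 5.2. ∎
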